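# A MANY-ARMED BANDIT PROBLEM WITH LIMITED SUPPLIES: THE EXACT REGRET RATIO OF AN INDEX STRATEGY FOR FLOWTIME-TYPE WEIGHTS

Claude

*Autonomous unpublished manuscript*

**Abstract** A Bayesian bandit problem is studied in which each of several independent arms can be pulled only a limited number of times, and a cost incurred with $r$ stages to go has weight $\beta_r$. Regret is measured against the best allocation for known means. When the increments of $\beta_r$ are positive, nondecreasing and log-concave, an index strategy is shown to have at most $C$ times the least possible regret, for every number of arms, all supplies and all priors. The constant $C<2$ is explicit and best possible, and two-armed problems with one known arm are the worst case. For flowtime with $n$ stages and $e\ge1$ spare pulls, $C=2h/(h+1)$ with $h=\min\{n,e\}$. No index strategy can guarantee a factor below $\sqrt C$. If either monotonicity or log-concavity of the increments is dropped, no index strategy has a bounded factor over the resulting class of weights.

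## 1. Introduction

Consider $m$ arms $a_1,\dots,a_m$, one of which must be pulled at each of $n$ stages. Arm $a_i$ has a supply of $k_i$ pulls, where $k_1+\cdots+k_m=n+e$, and $e\ge0$ is called the *surplus*. Given an unknown parameter $u_i$, the successive costs of $a_i$ are independent and identically distributed with mean $\mu_i$. The arms are independent, their priors are arbitrary, and all costs are integrable. A cost incurred with $r$ stages to go has weight $\beta_r$, where $\beta_n\ge\cdots\ge\beta_1>0$. If the means were known, the arms would be exhausted in increasing order of their means. The *regret* of a strategy is the amount by which its expected weighted cost exceeds that of this ideal allocation.

Hamada and Ross [8] studied this problem for two arms, one of them known, with two applications in view. In the first, the arms are tools of limited life and the total flowtime of $n$ jobs is minimized, so that $\beta_r=r$. In the second, the arms are treatments in limited stock. Equal weights then describe a fixed number of patients. For a random number, $\beta_r$ is the probability that the corresponding patient arrives.

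For flowtime with $e=0$ and exponential processing times, Hamada and Glazebrook [7] solved the many-armed problem by an index in the sense of Gittins [5]. Hamada and Ross found that with a surplus the critical values depend on the horizon as well as on both supplies, and concluded that an index policy is not useful. This leaves the many-armed problem with a dynamic program whose size grows exponentially in $m$.

We determine how much is lost by using an index nevertheless. Let $\delta_r=\beta_r-\beta_{r-1}$, with $\beta_0=0$.

* If $\delta_r$ is positive, nondecreasing and log-concave, we find the exact worst-case ratio between the regret of a certain index strategy and the optimal regret. The ratio is below 2, and additional unknown arms never make it worse than it is in the two-armed model of [8] (Theorem 1). Flowtime is a special case (Theorem 5).
* No index strategy can guarantee less than the square root of this ratio. For equal weights with $n,e\ge2$, none can guarantee any finite ratio (Theorem 2).
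* Among weights with positive log-concave increments, and with the surplus unrestricted, a bounded ratio is achievable by an index strategy exactly when the increments are nondecreasing up to a bounded factor (Theorem 3). Monotone increments alone do not suffice (Theorem 4).

Indices defined by comparison with a known arm go back to Bradt, Johnson and Karlin [2]. Berry and Fristedt [1, Section 6.2] showed that, among regular discount sequences, their exact optimality for the unconstrained problem requires geometric discounting. Lattimore [9] bounded the regret of the finite-horizon index for unconstrained Gaussian arms. Guha and Munagala [6] and Ma [10] obtain a constant fraction of the optimal total reward over a finite horizon, which does not control the ratio of regrets. Féraud and Urvoy [4] treat limited supplies without a prior.

For flowtime with $e=0$ and exponential processing times, Marbán, Rutten and Vredeveld [11] bound the total cost of myopic strategies for two job classes. Merlis et al. [12] obtain regret of order $n^{3/2}$, up to logarithms, against the benchmark used here. Our bound compares regrets prior by prior, so any bound on the Bayesian regret of any strategy carries over to the index strategy with a factor below 2. Lower bounds against all index policies were proved for a different problem, scheduling on parallel machines, by Eberle et al. [3].

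The closest result in form is that of Sellke and Valiant [13]: without supply constraints, Thompson sampling selects a suboptimal arm at most twice as often in expectation as any other strategy. Like them, we use induction from a comparison with the optimal strategy at the first step. Our comparison moves a block of pulls to the front, as in the proof of the index theorem by Varaiya, Walrand and Buyukkoc [14]. In our problem this move can increase the cost. The main step is to bound the increase by an exact fraction of the regret of the block.

Section 2 gives the formulation and defines the index. Section 3 proves the exact ratio, and Section 4 treats arbitrary index strategies. Section 5 evaluates the ratio for special weights and gives the index for exponential processing times.

## 2. Formulation by dynamic programming

Let $F_i$ be the current distribution of $u_i$, understood to specify the law of the observations as well. Let $M(F_i)$ be the expected cost of the next pull of $a_i$. With $r$ stages remaining, the minimum expected cost satisfies

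$$G_r(\mathbf k;\mathbf F)=\min_{i:\,k_i\ge1}\big\{\beta_rM(F_i)+E[G_{r-1}(\mathbf k^i;\mathbf F^i)]\big\},\qquad G_0=0,$$

where $\mathbf k^i$ and $\mathbf F^i$ are the supplies and posteriors after a pull of $a_i$. It is therefore enough to consider nonrandomized strategies. We regard the observations of each arm as drawn in advance and revealed one at a time, so that all strategies are defined on one probability space.

Put $\beta_r=\delta_r=0$ for $r\le0$. We let every strategy make the $e$ unused pulls at the end, in order of arm number and with weight zero. A strategy then produces an *order* $\omega$ of all $n+e$ pulls. Let $K(\omega)$ be the weighted sum of their means, the pull in position $j=0,1,\dots$ having weight $\beta_{n-j}$. Let $K^*$ be its minimum over all orders, which is attained by sorting the means. The regret of $\pi$ and the optimal regret are

$$R(\pi)=E[K(\pi)-K^*],\qquad R^*=\min_\pi R(\pi)=G_n(\mathbf k;\mathbf F)-E[K^*].$$

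The following assumptions are used where stated.

$A_1$: $\delta_r>0$ for $1\le r\le n$, and $\delta_r^2\ge\delta_{r-1}\delta_{r+1}$ for $1<r<n$.

$A_2$: $\delta_1\le\delta_2\le\cdots\le\delta_n$.

Both hold for $\beta_r=r$, for $\beta_r=r^2$, and for $\beta_r=\xi^r-1$ with $\xi>1$. In the clinical trial, they say that the number of patients has a nonincreasing, log-concave probability function with support $\{1,\dots,n\}$.

Let $\gamma_r=\beta_1+\cdots+\beta_r$, and define

$$U_r(k)=\sum_{s=0}^{k-1}\delta_{r-s}=\beta_r-\beta_{r-k},\qquad V_r(k,l)=\sum_{s=0}^{k-1}\sum_{q=0}^{l-1}\delta_{r-s-q}=\sum_{s=0}^{k-1}U_{r-s}(l).$$

When $\delta_1,\dots,\delta_n$ are positive, put

$$c_r(k,l)=\frac{U_r(k)\,U_r(l)}{\delta_r\,V_r(k,l)},\qquad C_n(e)=\max\{c_r(k,l):\ 1\le r\le n,\ k,l\ge1,\ k+l=r+e\},\tag{1}$$

with $C_1(0)=1$. The number $C_n(e)$ is the ratio announced in Section 1.

**LEMMA 1.** Assume $A_1$, and let $r$ range over $1,\dots,n$.

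(i) For $h\ge0$, both $\delta_{r-h}/\delta_r$ and $U_r(h)/\delta_r$ are nondecreasing in $r$.

(ii) For $0\le h\le l$ and $l\ge1$, $U_r(h)/U_r(l)$ is nonincreasing in $r$.

(iii) $c_r(k,l)$ is nondecreasing in $k$ and in $l$, and $1\le c_r(k,l)\le c_r(r,r)=\beta_r^2/(\delta_r\gamma_r)$.

(iv) If $A_2$ also holds, then $c_r(r,r)\le 2r/(r+1)$.

**PROOF.** By $A_1$, $\delta_{r-1}/\delta_r$ is nondecreasing in $r$. The ratio $\delta_{r-h}/\delta_r$ is zero for $r\le h$ and is otherwise a product of $h$ such ratios. The ratio $U_r(h)/\delta_r$ is a sum of ratios $\delta_{r-s}/\delta_r$. This gives (i).

Part (ii) is trivial for $h=0$. For $h\ge1$,

$$\frac{U_r(l)}{U_r(h)}-1=\frac{\sum_{h\le s<l}\delta_{r-s}}{\sum_{0\le s<h}\delta_{r-s}},$$

which is zero for $r\le h$. For $r>h$, divide numerator and denominator by $\delta_{r-h}$. By (i), the numerator is then nondecreasing in $r$ and the denominator is nonincreasing.

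For (iii), $1/c_r(k,l)$ is the average, with weights $\delta_{r-s}$, of the numbers

$$\frac{U_{r-s}(l)/\delta_{r-s}}{U_r(l)/\delta_r},\qquad 0\le s<\min\{k,r\}.$$

By (i), these numbers start at 1 and are nonincreasing in $s$. Hence $c_r(k,l)$ equals 1 at $k=1$, is nondecreasing in $k$, and is constant for $k\ge r$. It is symmetric in $k$ and $l$, and $V_r(r,r)=\gamma_r$.

Under $A_2$,

$$\beta_r^2=\sum_{j=1}^r\delta_j(\beta_j+\beta_{j-1})\le\delta_r(2\gamma_r-\beta_r).$$

Also $\beta_j\le j\beta_r/r$ for $1\le j\le r$, so $\gamma_r\le(r+1)\beta_r/2$. Thus $c_r(r,r)\le2-\beta_r/\gamma_r\le2r/(r+1)$. □

We now define the index, assuming that $\delta_1,\dots,\delta_n$ are positive. Take one arm with supply $k$, prior $F$ and mean $\mu$, and let $F^{(s)}$ be its posterior after $s$ pulls. Set $H_r(k,F;\lambda)=0$ if $r=0$ or $k=0$, and otherwise

$$H_r(k,F;\lambda)=\delta_r\{M(F)-\lambda\}+E\big[\min\{0,H_{r-1}(k-1,F^{(1)};\lambda)\}\big].\tag{2}$$

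This is recursion (5) of [8] for a known arm that can be pulled once, used here for every $k$ and for a known mean $\lambda$. We do not use the stopping property stated in [8]. By backward induction,

$$H_r(k,F;\lambda)=\min_\tau E[(\mu-\lambda)U_r(\tau)],\tag{3}$$

where $\tau$ ranges over stopping times with $1\le\tau\le\min\{k,r\}$. Side information independent of the arm does not lower this minimum.

The right side of (3) is a minimum of affine functions of $\lambda$ with slopes in $[-\beta_r,-\delta_r]$. It is therefore continuous and strictly decreasing, and it has a unique root $\nu_r(k,F)$. The *index strategy* $\pi_I$ pulls, with $r$ stages remaining, an available arm with the least value of $\nu_r(k_i,F_i)$. Throughout the paper, ties go to the lowest arm number.

**LEMMA 2.** Assume $A_1$ and let $\nu=\nu_r(k,F)$. Let $\mathcal F_s$ be generated by the first $s$ observations of the arm and by a $\sigma$-field independent of the arm.

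(i) If $\lambda\le\nu$, and $v_0\ge v_1\ge\cdots\ge0$ are bounded with $v_s$ being $\mathcal F_s$-measurable, then
$$E\Big[(\mu-\lambda)\sum_{s<\min\{k,r\}}v_s\delta_{r-s}\Big]\ge0.$$

(ii) $\nu_{r'}(k,F)\ge\nu$ for $1\le r'\le r$.

(iii) Let $\tau=\min\{s\ge1:H_{r-s}(k-s,F^{(s)};\nu)\ge0\}$. Then $\nu_{r-s}(k-s,F^{(s)})<\nu$ for $1\le s<\tau$, and for every $s\ge0$,
$$E[(\mu-\nu)U_{r-s}(\tau-s)\mid\mathcal F_s]\le0\quad\text{on }\{\tau>s\}.$$

**PROOF.** For $x>0$, the number $\tau_x$ of indices $s<\min\{k,r\}$ with $v_s>x$ is a stopping time, possibly zero. The sum in (i) equals $\int_0^\infty U_r(\tau_x)\,dx$. Since $H_r(k,F;\lambda)\ge0$, (3) gives $E[(\mu-\lambda)U_r(\tau_x)\mid\mathcal F_0]\ge0$. Integration proves (i).

For (ii), take a stopping time $\tau'\le\min\{k,r'\}$ and put $v_s=1_{\{\tau'>s\}}\delta_{r'-s}/\delta_{r-s}$. This is nonincreasing in $s$ by Lemma 1(i). Part (i) gives $E[(\mu-\nu)U_{r'}(\tau')]\ge0$, so $H_{r'}(k,F;\nu)\ge0$.

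In (iii), $\tau$ is the optimal stopping time for (2) at $\lambda=\nu$. On $\{\tau>s\}$ the conditional expectation therefore equals $H_{r-s}(k-s,F^{(s)};\nu)$. This is zero for $s=0$ and negative for $1\le s<\tau$, which proves both assertions. □

## 3. Regret of the index strategy

Fix an arm $a$ with supply $k$ and mean $\mu$, and let $l=n+e-k$ be the total supply of the other arms. In an order $\omega$, number the pulls of the other arms $q=0,\dots,l-1$. Let $y_q$ be the mean of pull $q$, and let $\sigma_q$ be the number of pulls of $a$ that precede it. Let $z_0\le\cdots\le z_{l-1}$ be the sorted values of the $y_q$.

For $1\le\tau\le k$, let $\omega^\tau$ be obtained from $\omega$ by moving the first $\tau$ pulls of $a$ to the front. Put

$$x_q=\sum_{\sigma_q\le s<\tau}\delta_{n-q-s},\qquad I=\sum_{q=0}^{l-1}U_{n-q}(\tau)\,(\mu-z_q)^+.$$

**LEMMA 3.**

(i) $K(\omega^\tau)-K(\omega)=\sum_qx_q(\mu-y_q)$.

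(ii) Under $A_2$, $K(\omega^\tau)-K(\omega)\le I$.

(iii) If $\tau\le n$ and $\omega$ begins with $\tau$ pulls of $a$, then $K(\omega)-K^*$ equals $I$ plus the corresponding difference for the problem that remains after these pulls.

**PROOF.** Pull $q$ moves from position $q+\sigma_q$ to position $q+\max\{\sigma_q,\tau\}$, so its weight falls by $x_q$. The total weight is unchanged, so $a$ gains $\sum_qx_q$. This proves (i).

We have $0\le x_q\le U_{n-q}(\tau)$, and $U_{n-q}(\tau)$ is nonincreasing in $q$ under $A_2$. By the rearrangement inequality,
$$\sum_qx_q(\mu-y_q)\le\sum_qU_{n-q}(\tau)(\mu-y_q)^+\le I.$$

For (iii), let $\omega_*$ be a sorted order in which $a$ precedes all other arms with the same mean. In this order, $\sigma_q=0$ if $z_q<\mu$, and $\sigma_q=k$ otherwise. By (i), $K(\omega_*^\tau)-K^*=I$. After its first $\tau$ pulls, $\omega_*^\tau$ is sorted. Hence $K(\omega)-K(\omega_*^\tau)$ is the difference for the remaining problem. □

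Applying (iii) repeatedly with $\tau=1$ expresses $K(\omega)-K^*$ as a sum of nonnegative contributions, one for each stage. A pull with mean $\mu$, made with $r$ stages remaining, contributes

$$\sum_q\delta_{r-q}(\mu-z_q)^+,\tag{4}$$

where $z_0\le z_1\le\cdots$ are the means of the remaining pulls of the other arms.

Now let $a$ be the arm chosen first by $\pi_I$, let $\nu$ be its index, and let $\tau$ be the stopping time of Lemma 2(iii) with $r=n$. After $s$ pulls of $a$, with $1\le s<\tau$, its index is below $\nu$. By Lemma 2(ii), every other index is still at least $\nu$. Thus $\pi_I$ begins with $\tau$ pulls of $a$.

For any strategy $\pi$, let $\pi^\tau$ first make these $\tau$ pulls and then run $\pi$ from its beginning, using the recorded observations in place of the first $\tau$ pulls of $a$. This is a strategy, and it produces the order $\omega^\tau$ whenever $\pi$ produces $\omega$. The next lemma is the main step.

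**LEMMA 4.** Assume $A_1$ and $A_2$, and let $C=C_n(e)$. For every strategy $\pi$,
$$R(\pi^\tau)-R(\pi)\le(1-1/C)\,E[I].$$

**PROOF.** Both sides vanish if $l=0$, so let $l\ge1$. Let $\mathcal A$ be generated by the parameter and all the observations of $a$. Thus $\mu$ and $\tau$ are $\mathcal A$-measurable. With $x_q$ and $y_q$ taken from the order produced by $\pi$, put

$$D=E\Big[\sum_qx_q(\mu-y_q)\,\Big|\,\mathcal A\Big],\qquad X=E\Big[\sum_qx_q\,\Big|\,\mathcal A\Big].$$

By Lemma 3, $E[D]=R(\pi^\tau)-R(\pi)$ and

$$D\le E[I\mid\mathcal A].\tag{5}$$

*The other arms.* Let $a'\ne a$ have supply $k'$ and mean $\mu'$, and let $q(j)$ be the number of its $(j+1)$th pull. Then $q(j)-j$ is nonnegative and nondecreasing in $j$. In particular, $x_{q(j)}=0$ for $j\ge n$. For $B\in\mathcal A$ and $0\le j<\min\{k',n\}$, define

$$v_j=1_B\,\frac{x_{q(j)}}{\delta_{n-j}}=1_B\sum_{\sigma_{q(j)}\le s<\tau}\frac{\delta_{(n-j)-(q(j)-j+s)}}{\delta_{n-j}}.$$

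As $j$ increases, the range of summation can only shrink. Each term has the form $\delta_{r-h}/\delta_r$, where $r=n-j$ decreases and $h=q(j)-j+s$ does not decrease. By Lemma 1(i) and $A_2$, each term is nonincreasing in $j$, and hence so is $v_j$.

Moreover, $v_j$ is determined by the first $j$ observations of $a'$ together with the parameters and observations of all arms other than $a'$. The index of $a'$ is at least $\nu$, so Lemma 2(i) gives
$$E\Big[1_B(\mu'-\nu)\sum_jx_{q(j)}\Big]\ge0.$$
Summing over $a'$, and noting that $B$ is arbitrary, we obtain $E[\sum_qx_q(y_q-\nu)\mid\mathcal A]\ge0$. Therefore

$$D\le(\mu-\nu)X.\tag{6}$$

*The arm $a$.* For $0\le s<\min\{k,n\}$, let $Q_s$ be the number of pulls of other arms that $\pi$ makes before its $(s+1)$th pull of $a$. Since $\sigma_q\le s$ exactly when $q<Q_s$,
$$\sum_qx_q=\sum_{s<\tau}U_{n-s}(Q_s).$$
Put
$$p_s=E\Big[\frac{U_{n-s}(Q_s)}{U_{n-s}(l)}\,\Big|\,\mathcal A\Big],\qquad p_{-1}=0,\qquad d_s=p_s-p_{s-1}.$$

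The variable $Q_s$ depends on $a$ only through its first $s$ observations. By independence of the arms, $p_s$ and $d_s$ are functions of these observations. Since $Q_s$ is nondecreasing in $s$ and at most $l$, Lemma 1(ii) gives $d_s\ge0$. Summation by parts yields

$$X=\sum_{s<\tau}p_sU_{n-s}(l)=\sum_{s<\tau}d_s\,V_{n-s}(\tau-s,l).$$

We compare $X$ with

$$Y=\sum_{s<\tau}d_s\,V_{n-s}(\tau-s,l)\,c_{n-s}(\tau-s,l)=\sum_{s<\tau}d_s\,\frac{U_{n-s}(l)}{\delta_{n-s}}\,U_{n-s}(\tau-s).$$

Because $(k-s)+l=(n-s)+e$, Lemma 1(iii) and (1) give
$$1\le c_{n-s}(\tau-s,l)\le c_{n-s}(k-s,l)\le C.$$
In the second expression for $Y$, the coefficient of $U_{n-s}(\tau-s)$ is nonnegative and is determined by the first $s$ observations of $a$. Lemma 2(iii) thus applies to each term. Hence

$$X\le Y\le CX,\qquad E[(\mu-\nu)Y]\le0.\tag{7}$$

*Combination.* Let $\Lambda=Y/(CX)$ if $X>0$, and $\Lambda=1$ if $X=0$. Then $1/C\le\Lambda\le1$ and $\Lambda X=Y/C$. Multiply (6) by $\Lambda$ and (5) by $1-\Lambda$, and add. Since $I\ge0$,

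$$D\le\frac{(\mu-\nu)Y}{C}+\Big(1-\frac1C\Big)E[I\mid\mathcal A].$$

Taking expectations and using (7) completes the proof. □

For the lower bounds, let $T(k,b)$, with $b>0$, denote an arm with supply $k$ whose costs are all $0$ or all $1+b$, each case having probability $1/2$. Its first pull reveals its mean.

**LEMMA 5.** Consider a problem with $r$ stages in which one arm is $T(k,b)$ and the other $l$ available pulls have known cost 1. Then $R^*\le V_r(k,l)/2$, and every strategy that begins with $T(k,b)$ has regret at least $bU_r(l)/2$.

**PROOF.** Make the $l$ known pulls first. If the unknown cost is $1+b$, this order is sorted. If it is 0, Lemma 3(i) with $\tau=k$ shows that the order exceeds $K^*$ by $V_r(k,l)$. For the second assertion, when the unknown cost is $1+b$, the first pull contributes $bU_r(l)$ by (4). □

**THEOREM 1.** Assume $A_1$ and $A_2$.

(i) Every problem with at most $n$ stages and surplus $e$, whatever the number of arms and their priors, satisfies
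$$R(\pi_I)\le C_n(e)\,R^*.$$
Moreover, $C_n(e)\le2n/(n+1)$.

(ii) If $n+e\ge2$ and $0<c<C_n(e)$, there is a two-armed problem with one known arm, at most $n$ stages and surplus $e$, in which $R(\pi_I)>cR^*$.

**PROOF.** We prove (i) by induction on $n$. A problem with no stages has zero regret. Since $C_n(e)$ is nondecreasing in $n$, it suffices to treat a problem with exactly $n$ stages. Let $C=C_n(e)$ and let $\pi$ be optimal.

Both $\pi_I$ and $\pi^\tau$ begin with the same $\tau\ge1$ pulls. Given their outcomes, the remaining problem has independent arms, $n-\tau$ stages and surplus $e$. In that problem $\pi_I$ continues as the index strategy, and $\pi^\tau$ continues as some strategy. By Lemma 3(iii), the induction hypothesis and Lemma 4,

$$R(\pi_I)-E[I]\le C\{R(\pi^\tau)-E[I]\}\le C\{R^*-E[I]/C\}=CR^*-E[I].$$

The bound on $C_n(e)$ follows from Lemma 1(iii) and (iv).

For (ii), choose $(r,k,l)$ attaining the maximum in (1). Take $r$ stages, the arm $T(k,b)$, and a known arm with cost 1 and supply $l$. The known arm has index 1. For $T(k,b)$, equation (3) gives
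$$H_r(k,F;1)=\{b\delta_r-U_r(k)\}/2.$$
If $b<U_r(k)/\delta_r$, its index is therefore below 1, and $\pi_I$ pulls it first. The ratio of the two bounds in Lemma 5 is $bU_r(l)/V_r(k,l)$, which tends to $c_r(k,l)$ as $b$ increases to $U_r(k)/\delta_r$. □

**Remark.** The constant is also best possible for problems with exactly $n$ stages. Add to the example in (ii) a known arm with supply $n-r$ and cost $-1$. The index strategy exhausts it first, and these pulls contribute no regret. Adding a constant to all costs changes neither $\pi_I$ nor any regret, so the costs may be taken positive.

## 4. Arbitrary index strategies

An *index rule* is given by any real function $\phi(r,k,F)$, which may also depend on the weights and on $e$. With $r$ stages remaining, it pulls an available arm with the least value of $\phi(r,k_i,F_i)$. A rule *guarantees* $\rho$ if its regret is at most $\rho R^*$ in every problem with at most $n$ stages and surplus $e$. Let $\rho_n(e)$ be the infimum of the numbers $\rho\ge1$ guaranteed by some index rule, or $\infty$ if there are none. We call a known arm with supply 1 a *job*.

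**THEOREM 2.**

(i) If $\delta_1,\dots,\delta_n$ are positive, then $\rho_n(e)\ge\sqrt{C_n(e)}$.

(ii) If $\beta_1=\cdots=\beta_n$, $n\ge2$ and $e\ge2$, then $\rho_n(e)=\infty$.

**PROOF.** Let a rule guarantee $\rho$. Fix $r\le n$ and $k,l\ge1$ with $k+l=r+e$. Take any $b>0$ such that

$$\rho\,b\,\delta_r<U_r(k).\tag{8}$$

First consider the $r$-stage problem consisting of a job of cost 1, numbered first, the arm $T(k,b)$, and $l-1$ jobs of cost $1+b$. By (4), pulling $T(k,b)$ once and then sorting has regret $b\delta_r/2$. Beginning with any job has regret at least $U_r(k)/2$. By (8), the rule must begin with $T(k,b)$. With $r$ stages remaining, this arm therefore has a strictly smaller index than a job of cost 1.

Next consider the $r$-stage problem consisting of $T(k,b)$ and $l$ jobs of cost 1. The rule again begins with $T(k,b)$, so Lemma 5 gives
$$bU_r(l)\le\rho V_r(k,l).$$

For (i), let $b$ increase to $U_r(k)/(\rho\delta_r)$. This gives $\rho^2\ge c_r(k,l)$. For (ii), take $r=k=2$ and $l=e$. Then $\delta_2=0$ and $U_2(k)=U_2(l)=\beta_2>0$. Every $b>0$ satisfies (8), and the last display fails for large $b$. □

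Under $A_1$ and $A_2$, we thus have $\sqrt{C_n(e)}\le\rho_n(e)\le C_n(e)$. In particular, some index rule is always optimal if and only if $C_n(e)=1$, and $\pi_I$ is then such a rule.

The next theorem describes what happens when $A_2$ fails. Let
$$\kappa=\max_{1\le j\le r\le n}\delta_j/\delta_r,$$
so that, for positive increments, $A_2$ is the condition $\kappa=1$.

**THEOREM 3.** Assume $A_1$. Then $\rho_n(e)\le2\kappa$ for every $e$, and
$$\rho_n(e)\ge\sqrt{\frac{\kappa}{2+\log\kappa}}\qquad\text{for }e\ge n.$$

**PROOF.** Let $S_t$ be the sum of the means of the first $t$ pulls of $\pi$, and let $S_t^*$ be the corresponding sum for a sorted order. In an $r$-stage problem,

$$R(\pi)=\sum_{j=1}^r\delta_j\,E[S_{r+1-j}-S^*_{r+1-j}],\tag{9}$$

and every expectation in this sum is nonnegative.

Put $\bar\delta_r=\max_{j\le r}\delta_j$. By $A_1$, $\bar\delta_r/\bar\delta_{r-1}=\max\{1,\delta_r/\delta_{r-1}\}$ for $r\ge2$. Hence the weights with increments $\bar\delta_r$ satisfy $A_1$ and $A_2$. Since $\delta_r\le\bar\delta_r\le\kappa\delta_r$, equation (9) shows that their regret $\bar R$ satisfies $R\le\bar R\le\kappa R$ for every strategy. By Theorem 1, the index strategy $\bar\pi$ for these weights satisfies
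$$R(\bar\pi)\le\bar R(\bar\pi)\le2\bar R^*\le2\kappa R^*.$$

The lower bound is trivial if $\kappa=1$. Otherwise choose $j<r$ with $\delta_j=\kappa\delta_r$. Log-concavity gives $\delta_i\ge\delta_j\kappa^{-(i-j)/(r-j)}$ for $j\le i\le r$. Therefore

$$\beta_r\ge\delta_j\int_0^{r-j}\kappa^{-x/(r-j)}dx=\delta_j(r-j)\frac{1-1/\kappa}{\log\kappa}\ge\frac{\delta_j(r-j)}{1+\log\kappa}.$$

Lemma 1(iii) gives $\gamma_j\le\beta_j^2/\delta_j$, and so
$$\gamma_r\le\gamma_j+(r-j)\beta_r\le(2+\log\kappa)\,\beta_r^2/\delta_j.$$
For $e\ge n$, it follows that
$$C_n(e)\ge c_r(r,e)=\frac{\beta_r^2}{\delta_r\gamma_r}\ge\frac{\kappa}{2+\log\kappa}.$$
Theorem 2(i) completes the proof. □

Assumption $A_1$ cannot be dropped either.

**THEOREM 4.** For every $\rho\ge1$, there are $n$, $e$ and weights with positive increments satisfying $A_2$ for which no index rule guarantees $\rho$.

**PROOF.** Choose an integer $L>1+\rho(12\rho+7)$, and put $b_1=4\rho$ and $b_2=2^{L+1}\rho$. Choose an integer $N\ge2L(1+b_2)$. Let $n=N+L$, $e=2L$, and
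$$\delta_r=1/N\quad(1\le r\le N),\qquad\delta_r=2^{r-n}\quad(N<r\le n).$$
Then $A_2$ holds and $\beta_n\le3$. For $N<r\le n$, we have $\beta_r\ge1$ and
$$U_r(L)\le2\delta_r+L/N\le3\delta_r.$$

Let $W(k,b)$ be an arm with supply $k$ whose costs are all $1+Lb$ with probability $1/L$, and all 0 otherwise. Both $W_1=W(L,b_1)$ and $W_2=W(n,b_2)$ satisfy

$$b\delta_r>\rho U_r(k)\qquad(N<r\le n).\tag{10}$$

Suppose that a rule guarantees $\rho$. Fix $r$ with $N<r\le n$, and let $W(k,b)$ be either of these two arms. Consider the $r$-stage problem consisting of $W(k,b)$, numbered first, a job of cost 1, and a known arm of cost $1+Lb$ with supply $r+e-k-1$.

Pulling the job, then all of $W(k,b)$, then the remaining arm has regret at most $U_r(k)$. By (4), a strategy that does not begin with the job has regret at least $b\delta_r$. By (10), the rule must begin with the job. Thus, whenever $N<r\le n$, a job of cost 1 has a strictly smaller index than both $W_1$ and $W_2$.

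Now take the $n$-stage problem consisting of $W_1$, $W_2$ and $L$ jobs of cost 1. Its surplus is $2L$. The rule begins with the $L$ jobs, each at weight at least 1. With probability $1-1/L$, the costs of $W_2$ are zero and $K^*=0$. The regret of the rule is therefore at least $L-1$.

Compare the following strategy. Pull $W_1$ once. If its cost is 0, exhaust it, and otherwise pull the $L$ jobs. Then pull $W_2$ once, and finish in sorted order. We bound the expected contributions (4).

* The first pull contributes at most $3(1+Lb_1)/L\le3+12\rho$.
* The jobs are pulled before $W_2$ with probability $1/L$, and each then contributes at most 3. Their expected total is at most 3.
* The first pull of $W_2$ is made with at most $N$ stages and at most $2L$ other pulls remaining. It contributes at most $(2L/N)(1+Lb_2)/L\le1$.

All other contributions are zero. Hence $R^*\le12\rho+7$, and so $L-1\le\rho(12\rho+7)$, contrary to the choice of $L$. □

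**Remark.** When $C_n(e)>1$, we have not determined $\rho_n(e)$ exactly. For equal weights, Theorem 2 excludes index rules only. It leaves open whether another easily computed strategy has a bounded ratio.

## 5. Case of flowtime and other special weights

For flowtime, the maximum in (1) has a closed form.

**THEOREM 5.** Let $\beta_r=r$ and $h=\max\{1,\min\{n,e\}\}$. Then
$$C_n(e)=\frac{2h}{h+1}.$$
In particular, $\pi_I$ is optimal for all priors when $e\le1$. When $n,e\ge2$, no index rule is optimal for all problems with at most $n$ stages and surplus $e$.

**PROOF.** Let $k+l=r+e$, and put $k'=\min\{k,r\}$, $l'=\min\{l,r\}$ and $g=k'+l'-r$. Then $0\le g\le\min\{k',l',e\}$. We have $U_r(k)=k'$ and $U_r(l)=l'$. Exactly $g(g-1)/2$ of the pairs $(s,q)$ with $0\le s<k'$ and $0\le q<l'$ satisfy $s+q\ge r$. Hence
$$c_r(k,l)=\frac{k'l'}{k'l'-g(g-1)/2}.$$
This equals 1 if $g\le1$. Otherwise $k'l'\ge g^2$ gives $c_r(k,l)\le2g/(g+1)\le2h/(h+1)$. For $e\ge1$, equality holds at $r=k=h$ and $l=e$. The remaining assertions follow from Theorems 1 and 2(i). □

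The case $e=0$ recovers the index solution of [7] for equally weighted jobs. Two spare pulls cost at most a factor $4/3$ in regret, three cost at most $3/2$, and the factor stays below 2 for every surplus.

For $\beta_r=\xi^r-1$ and $e\le1$, every term of $V_r(k,l)$ in (1) satisfies $\delta_r\delta_{r-s-q}=\delta_{r-s}\delta_{r-q}$. Thus $C_n(e)=1$. When $e=0$, adding a constant to $\beta_1,\dots,\beta_n$ changes no regret. Theorem 1 therefore contains the index theorem for geometric discounting with finite supplies that are all used.

The geometric weights $\beta_r=\xi^{r-1}$ of [8] satisfy $\delta_r\le\xi^{r-1}\le\delta_r\xi/(\xi-1)$. By (9) and Theorem 1, the index strategy built from the increments $\xi^{r-1}$ guarantees $2\xi/(\xi-1)$ for these weights and every surplus.

Under $A_1$ and for $e\ge n$, Lemma 1(iii) gives $C_n(e)=\max_{r\le n}\beta_r^2/(\delta_r\gamma_r)$. Some values are listed in Table 1.

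**Table 1.** Values of $C_n(e)$ for $e\ge n$.

| $\beta_r$ | $n=2$ | $n=3$ | $n=4$ | $n=5$ | $n=10$ |
|---|---|---|---|---|---|
| $r$ | 1.3333 | 1.5000 | 1.6000 | 1.6667 | 1.8182 |
| $r^2$ | 1.0667 | 1.1571 | 1.2190 | 1.2626 | 1.3671 |
| $2^r-1$ | 1.1250 | 1.1250 | 1.1250 | 1.1250 | 1.1250 |

Finally, let $\beta_r=r$, and let an arm have exponential processing times whose rate has prior density proportional to $u^{\alpha-1}\exp(-wu)$, with $\alpha>1$. Recursion (2) then depends on $r$ and $k$ only through $j=\min\{r,k\}$, and it is homogeneous in $(w,\lambda)$. At $\lambda=1$, its root in $w$ is the critical value $t_j(j,1;\alpha)$ of [8]. Hence

$$\nu_r(k;w,\alpha)=w/t_j(j,1;\alpha),$$

so the two-armed critical values of [8] suffice to run $\pi_I$ with any number of tools.

For example, take $n=4$ and three tools. The first has $(w,\alpha)=(1.2,2)$ and supply 3. The second has $(w,\alpha)=(2.1,3)$ and supply 2. The third has known mean 1 and supply 1. By Table 1 of [8], their indices are $1.2/1.2967\approx0.925$, $2.1/2.1962\approx0.956$ and 1. The first tool is used first, although its prior mean is the largest. If the observed time is 1.5, its index becomes $2.7/2.1962\approx1.229$, and the second tool is used next. Here $e=2$, so the regret of this strategy is at most $4/3$ of the optimal regret.

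## REFERENCES

[1] Berry, D. A. and Fristedt, B. 1985. *Bandit Problems: Sequential Allocation of Experiments.* Chapman and Hall, London.

[2] Bradt, R. N., Johnson, S. M. and Karlin, S. 1956. On sequential designs for maximizing the sum of $n$ observations. *Annals of Mathematical Statistics*, 27, 1060–1074.

[3] Eberle, F., Fischer, F., Matuschke, J. and Megow, N. 2019. On index policies for stochastic minsum scheduling. *Operations Research Letters*, 47, 213–218.

[4] Féraud, R. and Urvoy, T. 2012. A stochastic bandit algorithm for scratch games. *Asian Conference on Machine Learning.*

[5] Gittins, J. C. 1979. Bandit processes and dynamic allocation indices. *Journal of the Royal Statistical Society B*, 41, 148–177.

[6] Guha, S. and Munagala, K. 2013. Approximation algorithms for Bayesian multi-armed bandit problems. arXiv:1306.3525.

[7] Hamada, T. and Glazebrook, K. D. 1993. A Bayesian sequential single machine scheduling problem to minimize the expected weighted sum of flowtimes of jobs with exponential processing times. *Operations Research*, 41, 924–934.

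[8] Hamada, T. and Ross, S. M. 1993. A two-armed bandit problem with one arm known under some constraints. *Journal of the Operations Research Society of Japan.*

[9] Lattimore, T. 2016. Regret analysis of the finite-horizon Gittins index strategy for multi-armed bandits. *Conference on Learning Theory.* arXiv:1511.06014.

[10] Ma, W. 2013. Improvements and generalizations of stochastic knapsack and multi-armed bandit approximation algorithms. arXiv:1306.1149.

[11] Marbán, S., Rutten, C. and Vredeveld, T. 2011. Learning in stochastic machine scheduling. *Workshop on Approximation and Online Algorithms.*

[12] Merlis, N., Richard, H., Sentenac, F., Odic, C., Molina, M. and Perchet, V. 2023. On preemption and learning in stochastic scheduling. *International Conference on Machine Learning.* arXiv:2205.15695.

[13] Sellke, M. and Valiant, G. 2026. Thompson sampling is 2-competitive for mistakes. arXiv:2607.12389.

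[14] Varaiya, P., Walrand, J. and Buyukkoc, C. 1985. Extensions of the multiarmed bandit problem: the discounted case. *IEEE Transactions on Automatic Control*, 30, 426–439.
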